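# Tapered Interaction Expansions: The Critical Order of Policy Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

The gain from updating a multi-agent orchestrator is a sum of interactions among its decisions. Liu and Xiong (2026) bound the error of keeping the first $r$ orders. With $N$ decisions and likelihood ratios in $[1-\eta,1+\eta]$, their bound can be vacuous until $r\approx N\eta$. We show that the number of orders needed is
$$r^*=N\big(1-\sqrt{1-\eta^2}\big)\approx N\eta^2/2 .$$
Above $r^*$, explicit weights on the same interaction terms give the smallest worst-case error achievable by any function of those terms, up to a factor $5\sqrt{r+1}$, at every horizon. Below $r^*$, the terms asymptotically cannot separate a gain of half the reward range from an equal loss. We find the exact Gaussian profile of this transition, also for asymmetric trust regions. We further prove horizon-free bounds and use them to certify updates.

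**Keywords:** policy improvement, interaction expansion, trust regions, minimax error

## 1 Introduction

An orchestrator of language-model agents makes many dependent decisions in one episode. It is usually trained with a first-order surrogate, whose error is controlled by a trust region (Kakade and Langford, 2002; Schulman et al., 2015). Li et al. (2025) and Qi et al. (2026) sharpen this control for long episodes.

A second line of work enlarges the surrogate. Tang et al. (2020) expand discounted values in a Taylor series and tune a weight on its second term empirically. Yoon et al. (2026) keep products of consecutive likelihood ratios. Closest to this paper, Liu and Xiong (2026, Theorems 3.2 and 3.4) write the gain as a finite sum of interactions $J^{(m)}$ and prove
$$\Big|J(\pi')-J(\pi)-\sum_{m=1}^rJ^{(m)}\Big|\le\bar G\sum_{m>r}\frac{\beta^m}{m!},\qquad\beta=2N\alpha.\tag{1}$$
Here $N$ bounds the number of decisions, $\alpha$ the total variation at each decision, and $\bar G$ the total absolute reward.

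This guarantee loses in two ways. First, it adds the policy changes in absolute value, although they are martingale differences. Its right side is at least $\bar G$ whenever $r+1\le\beta$. Second, truncation itself is wasteful. We show that the truncated sum can be off by an exponentially large amount when its own terms already determine the gain to exponential accuracy.

We remove both losses by *tapering* the expansion, that is, by weighting each order.

- **Sharp truncation bounds.** Theorem 3.1 improves (1) at every order under the same assumption. It replaces the scale $N\eta$ by $\sqrt N\eta$.
- **A near-optimal expansion.** Theorem 3.2 gives explicit weights whose error decays exponentially beyond a critical order. Theorem 3.4 is a horizon-free version.
- **Matching lower bounds.** Theorem 3.3 shows that no linear or nonlinear rule has a smaller critical order or, for symmetric trust regions, a better exponent.

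Several ingredients have precedents. Randomly truncated series were used to predict unseen species by Efron and Thisted (1976) and Orlitsky et al. (2016). Our reduction to independent binary decisions follows the composition argument of Kairouz et al. (2015). Expanding a square root and then squaring is the idea behind Selberg's sieve. Related thresholds occur for one-sided polynomial approximation in the study of $k$-wise independence (Tietäväinen, 1990; Benjamini et al., 2012; Bazzi, 2017). To our knowledge, the two-sided minimax error studied here has not been determined before.

## 2 Problem Formulation

### 2.1 Orchestration MDP

We consider a finite episodic MDP whose state determines the history, with a reference policy $\pi$ and a candidate $\pi'$. As in Liu and Xiong, we assume *overlap*: $\pi'\le W\pi$ on states reachable under $\pi$, for some finite $W$. A step is a *decision* if the two policies differ at its state. Every trajectory of $\pi$ has at most $N$ decisions, which may belong to different agents.

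The return $G$ lies in a known interval of length $D$. We subtract its midpoint, which leaves gains unchanged, so $|G|\le D/2$ and $J(\pi)=\mathbb E_\pi[G]$. In the orchestration MDP with $K$ calls and frozen workers, we may take $N\le K+1$ and $D\le\bar G$.

### 2.2 Interactions and Trust Regions

Let $\rho_i$ be the likelihood ratio at the $i$-th decision, and put $x_i=\rho_i-1$. If there is no $i$-th decision, put $x_i=0$. Let $e_m$ be the elementary symmetric polynomial of degree $m$ in $x_1,\dots,x_N$. The trajectory likelihood ratio is $L=\prod_i(1+x_i)=\sum_me_m$, so the interaction expansion reads
$$J(\pi')=\sum_{m=0}^NJ^{(m)},\qquad J^{(m)}=\mathbb E_\pi[e_mG],\qquad J^{(0)}=J(\pi).$$

Let $v_i$ be the divergence $\chi^2(\pi'\|\pi)$ at the state of decision $i$. We use bounds $v_i\le v$ and $\sum_iv_i\le\sigma^2$ that hold on every trajectory.

The *bounded update* of Liu and Xiong sets $\rho-1=\frac\eta2\big(f(s,a)-\sum_{a'}\pi(a'|s)f(s,a')\big)$ with $|f|\le1$. It satisfies $|x_i|\le\eta$ and $v_i\le\eta^2/4$.

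### 2.3 Objective

For a class $\mathcal C$ of instances with $D=1$, the best error obtainable from the first $r$ orders is
$$\mathcal E_r(\mathcal C)=\inf_{F:\mathbb R^{r+1}\to\mathbb R}\ \sup_{\mathcal C}\ \big|J(\pi')-F(J^{(0)},\dots,J^{(r)})\big|.$$
It is nonincreasing in $r$. The rule $F=0$ has error at most $1/2$, so the value $1/2$ means that the terms are useless in the worst case.

For $0\le\ell<1<W$, let $\mathcal C(N,\ell,W)$ contain all instances with at most $N$ decisions and $\ell\le\rho_i\le W$.

## 3 Tapered Interaction Expansions

### 3.1 The Error of Plain Truncation

**Theorem 3.1 (Plain truncation).** *Under overlap, for $0\le r<N$:*
$$\Big|J(\pi')-\sum_{m=0}^rJ^{(m)}\Big|\le\frac D2\min\Bigg\{\binom N{r+1}(2\alpha)^{r+1},\ \sqrt{\sum_{m>r}\binom Nmv^m},\ \sqrt{\sum_{m>r}\frac{\sigma^{2m}}{m!}}\Bigg\}.\tag{2}$$
*For $\alpha\le1/2$, some instance attains the first bound up to the factor $(1-2\alpha)^{N-r-1}$. If $m=r+1\ge2N\eta^2$, some instance with $|x_i|=\eta$ has error at least*
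$$\frac D4(8m)^{-1/4}\binom Nm^{1/2}\eta^m,\tag{3}$$
*which is within a factor $5m^{1/4}$ of the second bound with $v=\eta^2$.*

The first bound in (2) is at most half of the first summand in (1). For $r=1$ it is the known quadratic bound (Qi et al., 2026; Li et al., 2025). For the bounded update at a fixed order, the second bound lowers the leading term from order $(N\eta)^{r+1}$ to order $(\sqrt N\eta)^{r+1}$.

Equation (3) also exposes the weakness of truncation. Fix $\eta\le1/3$ and take $r+1=\lceil2N\eta^2\rceil$. By Stirling's formula, (3) grows exponentially in $N$. Yet this order is about four times larger than necessary, as we show next.

### 3.2 Tapering and the Critical Order

Define
$$p=\frac{(1-\ell)(W-1)}{(\sqrt\ell+\sqrt W)^2},\qquad\kappa=\frac{2(1+\sqrt{\ell W})}{(\sqrt\ell+\sqrt W)^2},\qquad r^*=2Np.$$
We write $\mathrm{kl}$ for the Bernoulli Kullback–Leibler divergence and $[s^j]H$ for the coefficient of $s^j$ in $H$.

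**Theorem 3.2 (Tapered expansion).** *Suppose that $\ell\le\rho_i\le W$ and $r^*<r+1\le N$. Put $\theta=\frac{r+1}{2N}$, $R=\sqrt{\frac{\theta(1-p)}{p(1-\theta)}}>1$, and*
$$w_m=\sum_{j=0}^r\big(1-R^{-2(r+1-j)}\big)\,[s^j]\Big\{\big(\kappa s+(1-\kappa)s^2\big)^m(1-p+ps^2)^{N-m}\Big\}.$$
*Then:*
$$\Big|J(\pi')-\sum_{m=0}^rw_mJ^{(m)}\Big|\le\frac D2\,e^{-N\,\mathrm{kl}(\theta\|p)}.\tag{4}$$

The weights depend only on $(N,r,\ell,W)$. For the trust region $|\rho_i-1|\le\eta$, we have $\kappa=1$ and $p=(1-\sqrt{1-\eta^2})/2$, and
$$w_m=\Pr\big(m+2\,\mathrm{Bin}(N-m,p)+\Gamma\le r\big).$$
Here $\Gamma$ is an independent geometric variable with $\Pr(\Gamma\ge j)=R^{-2j}$ for $j\ge0$. Let $\Phi$ denote the standard normal distribution function.

**Theorem 3.3 (Critical order).**

*(i) Every horizon. Let $0<\eta<1$, $\mathcal C=\mathcal C(N,1-\eta,1+\eta)$, $r^*<r+1\le N$, and $\theta=\frac{r+1}{2N}$. Then:*
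$$\frac{e^{-N\,\mathrm{kl}(\theta\|p)}}{10\sqrt{r+1}}\ \le\ \mathcal E_r(\mathcal C)\ \le\ \frac{e^{-N\,\mathrm{kl}(\theta\|p)}}2 .$$
*The upper bound is an equality at $r=N-1$.*

*(ii) The transition. Fix $0<\ell<1<W\le2$ and $c\in\mathbb R$. If $r=r^*+(2c+o(1))\sqrt{Np(1-p)}$, then:*
$$\lim_{N\to\infty}\mathcal E_r\big(\mathcal C(N,\ell,W)\big)=\tfrac12\Phi(-c).$$

Thus, for every $\epsilon>0$, the minimax error tends to $0$ when $r\ge(1+\epsilon)r^*$ and to $1/2$ when $r\le(1-\epsilon)r^*$. The same holds for $\ell=0$. Indeed, Theorem 3.2 covers that case, and the lower bound follows from $\mathcal C(N,\ell,W)\subset\mathcal C(N,0,W)$ as $\ell\downarrow0$. **Under overlap alone, with $W\le2$, the critical order is $2N(1-1/W)$.**

The hard instances are orchestration tasks with two frozen workers. For $r\le(1-\epsilon)r^*$, we construct two tasks whose interactions vanish through order $r$ and whose gains are $\pm(\frac12-o(1))$. In both, $G$ is uncorrelated with every function of at most $r$ actions. Hence every surrogate $\mathbb E_\pi[G\,P(\rho_1,\dots,\rho_N)]$ with $\deg P\le r$ fails on them, including the windowed surrogates of Yoon et al. This extends the first-order blindness found by Liu and Xiong to all subcritical orders.

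### 3.3 A Horizon-Free Taper

If most decisions change little, the cumulative divergence can replace the visit count.

**Theorem 3.4 (Horizon-free taper).** *Suppose that $|x_i|\le\eta$ and $\sum_iv_i\le\sigma^2$. Fix $r\ge0$ and $1<R<1/\eta$. With independent Poisson and geometric variables, put*
$$\mu=\frac{\sigma^2}{4(1-\eta R)},\qquad w_m=\Pr\big(m+2\,\mathrm{Poi}(\mu)+\Gamma\le r\big).$$
*Then:*
$$\Big|J(\pi')-\sum_{m=0}^rw_mJ^{(m)}\Big|\le\varepsilon:=\frac D2R^{-r-1}e^{\mu(R^2-1)}.$$

**Corollary 3.5 (The bounded update).** *Fix $\eta,\epsilon\in(0,1)$, and let $\mathcal U$ be the class of bounded updates with step size $\eta$ and at most $N$ decisions. As $N\to\infty$:*
$$\mathcal E_r(\mathcal U)\to0\ \text{ if }r\ge\frac{(1+\epsilon)N\eta^2}{8(1-\eta)},\qquad\mathcal E_r(\mathcal U)\to\frac12\ \text{ if }r\le\frac{(1-\epsilon)N\eta^2}8.$$

The two thresholds differ by a factor $1/(1-\eta)$, which we do not remove. For comparison, the remainder bound of Liu and Xiong for this update is at least $\bar G$ whenever $r+1\le N\eta/2$.

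### 3.4 Certified Update Selection

Take the weights of Theorem 3.4 and define
$$Z=G\Big(\sum_{m\le r}w_me_m-1\Big),\qquad V=\frac{D^2}4\min\{1+3^r,\ e^{\sigma^2}\}.$$
The recursion $e_m\leftarrow e_m+x_ie_{m-1}$ computes $Z$ in $O(Nr)$ operations.

**Corollary 3.6 (Certified selection).** *Fix $M$ candidates that satisfy the hypotheses of Theorem 3.4, with gains $\Delta=J(\pi')-J(\pi)$. Draw $\lceil8\log(M/\delta)\rceil$ blocks of $n$ fresh trajectories from $\pi$. For each candidate, let $\hat\Delta$ be the median of the block means of $Z$, and put $\underline\Delta=\hat\Delta-2\sqrt{V/n}-\varepsilon$. With probability at least $1-\delta$, every candidate satisfies $\underline\Delta\le\Delta$, and $\underline\Delta>0$ whenever $\Delta\ge4\varepsilon$ and $n>64V/\Delta^2$.*

For the bounded update with fixed $\eta$, $\Delta/D$, $M$ and $\delta$, it therefore suffices to draw $3^{(1+o(1))N\eta^2/(8(1-\eta))}$ trajectories. The detection guarantee of Liu and Xiong (Theorem 3.7) requires order $(1+\eta)^{2N}$. We do not claim statistical optimality here. The sample size needed by full importance sampling is studied by Chatterjee and Diaconis (2018).

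## 4 Controlled Tasks

The numbers below are evaluations of the bounds. We ran no language-model experiments.

**Short episodes.** For the bounded update with $N=5$ and $r=2$, the remainder bounds in units of $\bar G$ are:

| $\eta$ | 0.25 | 0.5 | 1 |
|---|---|---|---|
| Liu and Xiong | 0.0208 | 0.1768 | 1.5938 |
| Theorem 3.1 | 0.0031 | 0.0251 | 0.2102 |

**Evidence threshold.** On this task of Liu and Xiong, the remainder bound $1.728$ exceeds the second-order gain $0.423$, so their second-order certificate never accepts the best step. Here $N=6$, $v=0.21$ and $D=0.95$, and (2) is below $0.222$. The same two terms now guarantee a gain above $0.2$.

**Long episodes.** Let $N=400$, $|\rho_i-1|\le0.2$, $D=1$ and $r=31$. At $\alpha=0.1$, bound (1) exceeds $10^{30}$. By (3), plain truncation can err by more than $1$. The tapered expansion errs by less than $2\times10^{-5}$.

## A Conventions and Basic Lemmas

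Unmarked expectations are under $\pi$. Let $\mathcal F_{i-1}$ be generated by the trajectory up to the state of decision $i$, or by the whole trajectory if there is no such decision. Then $x_i$ is $\mathcal F_i$-measurable, and overlap gives
$$\mathbb E[x_i\mid\mathcal F_{i-1}]=0,\qquad\mathbb E[|x_i|\mid\mathcal F_{i-1}]\le2\alpha,\qquad\mathbb E[x_i^2\mid\mathcal F_{i-1}]=v_i.$$
Liu and Xiong express $J^{(m)}$, for $m\ge1$, through the return-to-go from the last decision in each product. Constants and earlier rewards contribute zero by the first identity, so their terms equal ours. For any weights,
$$\Big|J(\pi')-\sum_mw_mJ^{(m)}\Big|\le\frac D2\,\mathbb E\Big|L-\sum_mw_me_m\Big|.\tag{5}$$
We also use a standard estimate (MacWilliams and Sloane, 1977, Chapter 10, Lemma 7):
$$\binom nm\Big(\frac mn\Big)^m\Big(1-\frac mn\Big)^{n-m}\ge(8m)^{-1/2},\qquad1\le m\le n.\tag{6}$$

For adaptive decisions the $e_m$ need not be orthogonal, but the isometry for iterated integrals survives as an inequality.

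**Lemma A.1 (Second moments).** *For real $u_0,\dots,u_N$:*
$$\mathbb E\Big(\sum_mu_me_m\Big)^2\le\min\Big\{\sum_mu_m^2\binom Nmv^m,\ \sum_mu_m^2\frac{\sigma^{2m}}{m!}\Big\}.$$

*Proof.* Put $u_m=0$ for $m>N$ and $M_{i,j}=\sum_mu_{m+j}e_m(x_1,\dots,x_i)$. Then $M_{i,j}=M_{i-1,j}+x_iM_{i-1,j+1}$, so
$$\mathbb E[M_{i,j}^2\mid\mathcal F_{i-1}]=M_{i-1,j}^2+v_iM_{i-1,j+1}^2.$$
Let $h_{i,j}$ be either $\binom{N-i}jv^j$ or $(\sigma^2-v_1-\dots-v_i)^j/j!$, with $h_{i,-1}=0$. Both choices are nonnegative and $\mathcal F_{i-1}$-measurable. By Pascal's rule or the binomial theorem, $h_{i,j}+v_ih_{i,j-1}\le h_{i-1,j}$. Hence $\sum_jh_{i,j}M_{i,j}^2$ is a supermartingale in $i$. It starts at $\sum_jh_{0,j}u_j^2$, and its final value is at least $M_{N,0}^2$. ∎

Let $\xi_1,\dots,\xi_N$ be independent with mean zero and $1+\xi_i\in\{\ell,W\}$. Write $\nu=\Pr(1+\xi_i=\ell)=\frac{W-1}{W-\ell}$.

**Lemma A.2 (Comparison).** *If $\ell\le\rho_i\le W$, then $\mathbb E|P(x)|\le\mathbb E|P(\xi)|$ for every complex polynomial $P$ that is affine in each variable.*

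*Proof.* Given the trajectory, draw $\tilde\xi_i\in\{\ell-1,W-1\}$ independently with means $x_i$. For nonempty $S$, conditioning on the last index gives $\mathbb E\prod_{i\in S}\tilde\xi_i=\mathbb E\prod_{i\in S}x_i=0$. These moments determine a law on a product of two-point sets, so $\tilde\xi$ has the law of $\xi$. Since $P(x)=\mathbb E[P(\tilde\xi)\mid x]$, Jensen's inequality finishes the proof. ∎

The last lemma is an integral form of the Schwarz lemma.

**Lemma A.3 (Extraction).** *Let $H$ be a random entire function on a finite probability space, and let $R>1$. Then:*
$$\mathbb E\Big|H(1)-\sum_{j\le r}\big(1-R^{-2(r+1-j)}\big)[s^j]H\Big|\le R^{-r-1}\max_{|s|=R}\mathbb E|H(s)|.$$

*Proof.* Let $\omega$ be the probability measure on the circle $s=Re^{\mathrm i\phi}$ with the Poisson density $\frac1{2\pi}\sum_{k\in\mathbb Z}R^{-|k|}e^{\mathrm ik\phi}$. The integral $\int s^{j-r-1}d\omega$ equals $1$ for $j>r$ and $R^{-2(r+1-j)}$ for $j\le r$. So the difference on the left equals $\int s^{-r-1}H(s)\,d\omega$. Take absolute values and expectations. ∎

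## B Proof of Theorem 3.1 (Plain Truncation)

**Upper bounds.** Let $T_i=\sum_{m>r}e_m(x_1,\dots,x_i)$. By (5), it suffices to bound $\mathbb E|T_N|$. Induction on $i$ gives $\mathbb E|e_m(x_1,\dots,x_i)|\le\binom im(2\alpha)^m$. Moreover,
$$T_i=(1+x_i)T_{i-1}+x_ie_r(x_1,\dots,x_{i-1}),$$
where $1+x_i$ is nonnegative with conditional mean $1$. Hence $\mathbb E|T_i|\le\mathbb E|T_{i-1}|+\binom{i-1}r(2\alpha)^{r+1}$. Summing over $i$ gives the first bound. The other two follow from Cauchy–Schwarz and Lemma A.1 with $u_m=\mathbf 1\{m>r\}$.

**Tightness of the first bound.** Use $\pi=(\alpha,\alpha,1-2\alpha)$ and $\pi'=(2\alpha,0,1-2\alpha)$ at each of $N$ steps, and let $G=\frac D2\operatorname{sign}T_N$. The error is $\frac D2\mathbb E|T_N|$. We have $|T_N|=1$ when exactly $r+1$ of the $x_i$ are nonzero, which has probability $\binom N{r+1}(2\alpha)^{r+1}(1-2\alpha)^{N-r-1}$.

**Proof of (3).** Let the $x_i=\pm\eta$ be independent and uniform. Put $S=\sum_ix_i/\eta$, $\sin\phi=\sqrt{m/N}$ with $\phi\in(0,\pi/2]$, and $G=\frac D2\operatorname{Re}(\mathrm i^{-m}e^{\mathrm i\phi S})$. Then
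$$\mathbb E[e_je^{\mathrm i\phi S}]=\mathrm i^jt_j,\qquad t_j=\binom Nj\eta^j\sin^j\phi\,\cos^{N-j}\phi.$$
For $m\le j<N$, we have $t_{j+1}/t_j\le\eta\sqrt{(N-m)/m}\le2^{-1/2}$. The error is therefore $\frac D2(t_m-t_{m+2}+\cdots)\ge\frac D4t_m$, and (6) gives (3).

Finally, consecutive terms of $\sum_{j\ge m}\binom Nj\eta^{2j}$ have ratio at most $1/2$. So the second bound is at most $2\sqrt2(8m)^{1/4}\le5m^{1/4}$ times (3). ∎

## C Proof of Theorem 3.2 (Tapered Expansion)

Put $d=\sqrt\ell+\sqrt W$ and $b=(1+\sqrt{\ell W})/d$. Substituting the two values of $\xi_i$ shows that
$$\sqrt{1+\xi_i}=b+\xi_i/d.$$
Since $\mathbb E\xi_i^2=(1-\ell)(W-1)=pd^2$, squaring and taking means gives $b^2=1-p$. As $\kappa=2b/d$, squaring also gives $\xi_i^2/d^2=p+(1-\kappa)\xi_i$. Define
$$\Psi(s;x)=\prod_{i=1}^N\Big(1-p+ps^2+\big(\kappa s+(1-\kappa)s^2\big)x_i\Big)=\sum_m\big(\kappa s+(1-\kappa)s^2\big)^m(1-p+ps^2)^{N-m}e_m.\tag{7}$$
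Then $\Psi(1;x)=L$, and the identities above give $\Psi(s;\xi)=\prod_i(b+s\xi_i/d)^2$. By Lemma A.2, for every complex $s$,
$$\mathbb E|\Psi(s;x)|\le\mathbb E|\Psi(s;\xi)|=\big(\mathbb E|b+s\xi_1/d|^2\big)^N=(1-p+p|s|^2)^N.\tag{8}$$
Apply Lemma A.3 to $H=\Psi(\cdot\,;x)$. By (7), the sum subtracted there is $\sum_{m\le r}w_me_m$. Hence
$$\mathbb E\Big|L-\sum_{m\le r}w_me_m\Big|\le R^{-2N\theta}(1-p+pR^2)^N=e^{-N\,\mathrm{kl}(\theta\|p)},$$
where we used $1-p+pR^2=(1-p)/(1-\theta)$. Now (5) gives (4). ∎

## D Proof of Theorem 3.3 (Critical Order)

### D.1 Invisible Rewards

**Lemma D.1.** *Let $g:\{0,\dots,N\}\to\mathbb R$ be nonzero and orthogonal, under $\mathrm{Bin}(N,\nu)$, to all polynomials of degree at most $r$. Then:*
$$\mathcal E_r\big(\mathcal C(N,\ell,W)\big)\ge\frac{|\mathbb E\,g(\mathrm{Bin}(N,\nu\ell))|}{2\|g\|_\infty}.$$

*Proof.* The orchestrator makes $N$ free calls to one of two workers and then stops. At each call it picks the first worker with probability $\nu$ under $\pi$ and $\nu\ell$ under $\pi'$, so the ratios are $\ell$ and $W$. Let $k$ count the calls to the first worker, and consider the two returns $G=\pm g(k)/(2\|g\|_\infty)$.

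Given $k$, any $j$ specified calls all go to the first worker with probability $\binom kj/\binom Nj$. So the conditional mean of any function of at most $r$ actions is a polynomial in $k$ of degree at most $r$. Hence $J^{(0)}=\dots=J^{(r)}=0$ in both tasks, while their values $J(\pi')$ are opposite. Every rule errs by at least $|J(\pi')|$ on one of them. ∎

### D.2 Every Horizon

The upper bound is Theorem 3.2. At $r=N-1$ it equals $\eta^N/2$, which $g(k)=(-1)^k$ attains in Lemma D.1.

For the general lower bound, put $m=r+1$ and $n=N-m$, and note that $\nu=1/2$. We use a Hahn polynomial for the *squared* binomial weight (Koekoek et al., 2010, Section 9.5) and derive the facts that we need. All norms refer to counting measure on $\mathbb Z$.

**The reward.** Let $U_0(k)=\binom nk^2$ and $U_{j+1}(k)=U_j(k-1)-U_j(k)$. By induction, $U_j(k)=\binom{n+j}k^2Q_j(k)$, where $Q_0=1$ and
$$Q_{j+1}(k)=\frac{k^2Q_j(k-1)-(n+j+1-k)^2Q_j(k)}{(n+j+1)^2}.$$
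Each step raises the degree by one and multiplies the leading coefficient by $(2n+j+2)/(n+j+1)^2$. Set $g_k=\binom NkQ_m(k)$, which vanishes outside $\{0,\dots,N\}$.

Write $\partial P(k)=P(k+1)-P(k)$. Summation by parts gives
$$\sum_k\binom Nkg_kP(k)=\sum_kU_m(k)P(k)=\sum_k\binom nk^2\partial^mP(k).$$
This vanishes when $\deg P\le r$, so Lemma D.1 applies. Taking $P=Q_m$ and writing $c_j=4^{-j}\binom{2j}j$, we get
$$\|g\|_2^2=\binom{2n}n\,m!\,\frac{(2n+m+1)!\,n!^2}{(2n+1)!\,N!^2}=\frac{(2N+1)4^Nc_N}{(2n+1)\binom{2N+1}m}.\tag{9}$$

**Its value under $\pi'$.** Let $q=(1-\eta)/2$. Each difference multiplies the generating function $\sum_kU_j(k)t^k$ by $t-1$. Together with Parseval's identity, this gives
$$|\mathbb E\,g(\mathrm{Bin}(N,q))|=\eta^m\sum_k\binom nk^2q^k(1-q)^{n-k}=\frac{\eta^m}{2\pi}\int_{-\pi}^{\pi}\big|\sqrt q\,e^{\mathrm i\phi/2}+\sqrt{1-q}\,e^{-\mathrm i\phi/2}\big|^{2n}d\phi.$$
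Bound the modulus below by the real part. Since $(\sqrt q+\sqrt{1-q})^2=2(1-p)$ and $\eta^2=4p(1-p)$,
$$|\mathbb E\,g(\mathrm{Bin}(N,q))|^2\ge4^Np^m(1-p)^{2N-m}c_n^2.\tag{10}$$

**Its supremum.** The Bernoulli–Laplace operator
$$\mathcal DP(k)=(N-k)^2\big(P(k)-P(k+1)\big)+k^2\big(P(k)-P(k-1)\big)$$
is self-adjoint for the weight $\binom Nk^2$. It sends $k^j$ to $j(2N+1-j)k^j$ plus lower terms. Its largest eigenvalue on polynomials of degree at most $m$ is therefore $m(2N+1-m)$. Evaluating its quadratic form at $Q_m$, with $S_k=2k-N$, gives
$$\begin{aligned}m(2N+1-m)\|g\|_2^2&\ge\sum_k\big((k+1)g_{k+1}-(N-k)g_k\big)^2\\&=\sum_k(k+1)(N-k)(\partial g_k)^2+\sum_k(S_k^2-N)g_k^2\\&\ge\tfrac14(N+1)^2\|\partial g\|_2^2-(N+1)\|g\|_2^2.\end{aligned}$$
The last step uses $4(k+1)(N-k)=(N+1)^2-(S_k+1)^2$ and
$$\tfrac14\sum_k(S_k+1)^2(\partial g_k)^2\le\tfrac12\sum_k(S_k+1)^2(g_k^2+g_{k+1}^2)=\sum_k(S_k^2+1)g_k^2.$$
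It follows that $\|\partial g\|_2^2\le\frac{4(2m+1)}{N+1}\|g\|_2^2$. Since $2\|g\|_\infty^2\le\sum_k|g_{k+1}^2-g_k^2|\le2\|g\|_2\|\partial g\|_2$,
$$\|g\|_\infty^2\le2\sqrt{\frac{3m}{N+1}}\,\|g\|_2^2.\tag{11}$$

**Conclusion.** Wallis's product gives $2/\pi\le(2j+1)c_j^2\le1$. Combining Lemma D.1 with (9)–(11), and then using (6),
$$4\mathcal E_r^2\ge\frac1{\pi\sqrt{6m}}\binom{2N}mp^m(1-p)^{2N-m}\ge\frac{e^{-2N\,\mathrm{kl}(\theta\|p)}}{\pi\sqrt{48}\,m}\ge\frac{e^{-2N\,\mathrm{kl}(\theta\|p)}}{25m}.$$
This proves (i). ∎

### D.3 The Transition

Let $\chi:\mathbb R\to[0,1]$ be smooth with compact support, and write $\chi(z)=\int\hat\chi(u)e^{\mathrm iuz}du$. If $H$ is analytic on the closed unit disk and $j_0$ is real, then
$$\sum_{j\ge0}\chi\Big(\frac{j-j_0}{\sqrt N}\Big)[s^j]H=\int\hat\chi(u)\,e^{-\mathrm iuj_0/\sqrt N}H\big(e^{\mathrm iu/\sqrt N}\big)\,du.\tag{12}$$
Let $\mathsf Z$ be a standard normal variable.

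**Upper bound.** Take $\chi$ supported in $(-\infty,2c\sqrt{p(1-p)})$. Let $P(x)$ be the left side of (12) with $H=\Psi(\cdot\,;x)$ and $j_0=r^*$. For large $N$, only indices $j\le r$ contribute. By (7), $P$ is then a real linear combination of $e_0,\dots,e_r$. By (5) and Lemma A.2,
$$2\mathcal E_r\le\mathbb E|L(\xi)-P(\xi)|=\mathbb E'|1-P(\xi)/L(\xi)|,$$
where $\mathbb E'$ is the product law obtained by tilting with $L(\xi)>0$.

Put $y_i=(\xi_i/d)/(b+\xi_i/d)$. Under the tilted law, the $y_i$ are bounded and i.i.d., with $\mathbb E'y_i=\mathbb E'y_i^2=p$. Also $\Psi(s;\xi)/L=\prod_i(1+(s-1)y_i)^2$. Let $Y=2\sum_iy_i$, fix $u$, and put $\phi=u/\sqrt N$. Taylor's formula gives
$$X_N(u):=e^{-\mathrm i\phi Y}\,\frac{\Psi(e^{\mathrm i\phi};\xi)}L=\exp\Big(-\frac{u^2}N\sum_i(y_i-y_i^2)+O(N^{-1/2})\Big).$$
By the law of large numbers, $X_N(u)\to1$ in probability. By (8), $\mathbb E'|X_N(u)|=1$. Scheffé's lemma therefore gives $\mathbb E'|X_N(u)-1|\to0$, and this quantity never exceeds $2$. Dominated convergence in (12) yields
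$$\mathbb E'\Big|\frac PL-\chi\Big(\frac{Y-r^*}{\sqrt N}\Big)\Big|\to0.$$
The sum $Y$ has mean $r^*$ and variance $4Np(1-p)$. By the central limit theorem, $\limsup2\mathcal E_r\le1-\mathbb E\chi(2\sqrt{p(1-p)}\,\mathsf Z)$. Letting $\chi$ increase to the indicator of its half-line gives $\limsup2\mathcal E_r\le\Phi(-c)$.

**Lower bound.** We build an invisible reward from Blaschke factors. The construction is in the spirit of the conformal methods for polynomials with a prescribed zero (Lachance et al., 1979).

Choose acute angles with $\sin^2\gamma=\nu$, $\sin^2\gamma'=\nu\ell$ and $\sin^2\zeta=r/(2N)$. Then $b=\nu\sqrt\ell+(1-\nu)\sqrt W=\cos(\gamma-\gamma')$, so $p=\sin^2(\gamma-\gamma')$ and
$$\zeta=\gamma-\gamma'+\frac{c+o(1)}{2\sqrt N}.\tag{13}$$
Define
$$a_0=\frac{\tan\zeta}{\tan\gamma}\to\frac{1-\ell}{1+\sqrt{\ell W}}\in(0,1),\qquad a_1=-\tan\zeta\tan\gamma\to-\frac{W-1}{1+\sqrt{\ell W}}\in(-1,0).$$
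For $t\in\{0,1\}$, let $B_t(s)=(s-a_t)/(1-a_ts)$, and put $H_k=B_0^kB_1^{N-k}$. Take a nonzero $\chi$ supported in $(-\infty,0)$ and set
$$g(k)=\sum_{j\ge0}\chi\Big(\frac{j-(N-r)}{\sqrt N}\Big)[s^j]H_k.$$

We first check orthogonality. For $0\le h\le r$,
$$\sum_k\binom Nk\nu^k(1-\nu)^{N-k}\binom khH_k=\binom Nh(\nu B_0)^h\big(\nu B_0+(1-\nu)B_1\big)^{N-h}.$$
Since $\nu a_0+(1-\nu)a_1=0$, the right side vanishes at $s=0$ to order at least $N-r$. Only coefficients with $j<N-r$ enter $g$. Hence the real function $g$ has the orthogonality required by Lemma D.1.

Next we evaluate $g$. The continuous argument of $B_t(e^{\mathrm i\phi})$ vanishes at $\phi=0$ and has the even derivative $(1-a_t^2)/|1-a_te^{\mathrm i\phi}|^2$. It therefore equals $A_t\phi+O(|\phi|^3)$, uniformly over real $\phi$ and large $N$, where $A_t=(1+a_t)/(1-a_t)$. Explicitly,
$$A_0=\frac{\sin(\gamma+\zeta)}{\sin(\gamma-\zeta)},\qquad A_1=\frac{\cos(\gamma+\zeta)}{\cos(\gamma-\zeta)}.$$
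With $k_*=N\sin^2(\gamma-\zeta)$, we get $k_*A_0+(N-k_*)A_1=N\cos2\zeta=N-r$. Since $|H_k|=1$ on the unit circle and $\int|u|^3|\hat\chi(u)|\,du<\infty$, equation (12) gives
$$g(k)=\chi\Big(\frac{(A_0-A_1)(k-k_*)}{\sqrt N}\Big)+O(N^{-1/2}),\qquad\text{uniformly over }0\le k\le N.$$
In particular, $\|g\|_\infty\le1+o(1)$.

The difference $A_0-A_1$ has a positive limit. For $k\sim\mathrm{Bin}(N,\nu\ell)$, equation (13) and the central limit theorem show that $(k-k_*)/\sqrt N$ converges in law to $(\mathsf Z+c)\sin\gamma'\cos\gamma'$. By Lemma D.1, $\liminf2\mathcal E_r\ge\mathbb E\chi(C(\mathsf Z+c))$ for a constant $C>0$ that does not depend on $\chi$. Letting $\chi$ increase to the indicator of $(-\infty,0)$ gives $\Phi(-c)$. This proves (ii). ∎

## E Proofs for the Horizon-Free Taper and the Certificate

*Proof of Theorem 3.4.* Let $s=s_1+\mathrm is_2$ with $|s|=R$. Since $1+s_1x_i\ge1-\eta R>0$,
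$$|1+sx_i|=\sqrt{(1+s_1x_i)^2+s_2^2x_i^2}\le1+s_1x_i+\frac{s_2^2x_i^2}{2(1-\eta R)}.$$
Hence $\prod_{j\le i}|1+sx_j|\exp\big(-\frac{s_2^2v_j}{2(1-\eta R)}\big)$ is a supermartingale, and $\mathbb E\prod_i|1+sx_i|\le e^{2\mu s_2^2}$.

Put $H(s)=e^{\mu(s^2-1)}\prod_i(1+sx_i)$. Then $H(1)=L$ and
$$\mathbb E|H(s)|\le e^{\mu(s_1^2-s_2^2-1)+2\mu s_2^2}=e^{\mu(R^2-1)}.$$
The factor $e^{\mu(s^2-1)}$ is the generating function of $2\,\mathrm{Poi}(\mu)$, and $1-R^{-2(r+1-j)}=\Pr(j+\Gamma\le r)$ for $j\le r$. So the sum subtracted in Lemma A.3 is $\sum_mw_me_m$. That lemma and (5) finish the proof. ∎

*Proof of Corollary 3.5.* In the first case, Theorem 3.4 with $\sigma^2=N\eta^2/4$ gives
$$\log(2\varepsilon)\le\frac{N\eta^2}{16}\Big(\frac{R^2-1}{1-\eta R}-\frac{2(1+\epsilon)}{1-\eta}\log R\Big).$$
The bracket vanishes at $R=1$ and has negative derivative there. A fixed $R$ slightly above $1$ thus gives $\varepsilon\to0$.

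In the second case, the instances of Lemma D.1 for the interval $[1-\eta/2,1+\eta/2]$ are bounded updates of the uniform policy with $f=\pm1$. Their critical order is $N(1-\sqrt{1-\eta^2/4})\ge N\eta^2/8$. Apply the lower bound of Section D.3, use monotonicity in $r$, and let $c\to-\infty$. ∎

*Proof of Corollary 3.6.* Theorem 3.4 gives $|\mathbb EZ-\Delta|\le\varepsilon$. By Lemma A.1,
$$\mathbb EZ^2\le\frac{D^2}4\Big(1+\sum_{m\ge1}w_m^2\frac{\sigma^{2m}}{m!}\Big).$$
The bracket is at most $e^{\sigma^2}$ because $0\le w_m\le1$. Markov's inequality for $3^{-\mathrm{Poi}(\mu)}$ gives $w_m\le3^{(r-m)/2}e^{-2\mu/3}$. So the bracket is also at most $1+3^re^{(\sigma^2-4\mu)/3}\le1+3^r$, and $\mathbb EZ^2\le V$.

The rest is the standard median-of-means argument. By Chebyshev's inequality, a block mean misses $\mathbb EZ$ by more than $2\sqrt{V/n}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $\delta/M$. After a union bound, with probability at least $1-\delta$ every candidate satisfies
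$$\Delta-4\sqrt{V/n}-2\varepsilon\le\underline\Delta\le\Delta.$$
Both claims follow. ∎
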